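# Exponentially Mixing Count Autoregressions on an Infinite Network without Non-Anticipative Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Debaly and Truquet construct the stationary solution of a multivariate log-linear Poisson autoregression by iterating random maps. Their condition is that the matrix of absolute coefficients has spectral radius less than one. We show that no random map construction can pass this threshold uniformly in the size of the model, even for signed coefficients of arbitrarily small Euclidean norm.

For every $r>1$, we give a nearest-neighbour model on $\mathbb Z$ with spectral radius $r$ which forgets its initial state exponentially fast on finite sets of sites. It has no non-anticipative solution, whatever i.i.d. noise and one-step update map are used to represent it. Its finite versions, with $m$ sites or of order $m$, mix in $O(\log m)$ and $O(m\log m)$ steps, while backward iterations need a time exponential in $m$. Censoring the counts gives a finite-alphabet probabilistic cellular automaton which is also exponentially ergodic and has no non-anticipative solution.

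## 1 Introduction

Stationary count time series are often constructed by writing the model as $X_t=F(X_{t-1},U_t)$, with i.i.d. noise, and starting the recursion further and further in the past. The limit is non-anticipative: $X_t$ is a function of $U_t,U_{t-1},\ldots$ Building on Wu and Shao (2004), Debaly and Truquet (2019) carry this out for several multivariate models. For linear intensities, their condition is optimal. For the log-linear model, with conditionally Poisson counts $Y_t$ and log-intensities

$$\mu_t=d+\sum_{j=1}^qA_j\mu_{t-j}+\sum_{j=1}^qB_j\log(1+Y_{t-j}),$$

their Theorem 5 assumes $\rho\big(\sum_j(|A_j|_{vec}+|B_j|_{vec})\big)<1$. Here $\rho$ is the spectral radius and $|\cdot|_{vec}$ takes absolute values entrywise. Armillotta and Fokianos (2021) use conditions of the same type for networks of growing size.

Absolute values discard all cancellation between coefficients. For $q=1$, Doukhan et al. (2017, Proposition 3.3) obtain ergodicity of a perturbed model under the Euclidean condition $|A_1|_2+|B_1|_2<1$, which retains such cancellation. Debaly and Truquet point out that neither condition implies the other. One may therefore hope that a better metric, or a better choice of noise, would extend their method to the Euclidean condition, or at least to very small Euclidean norms.

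We prove that no such extension holds uniformly in the dimension or in the order. Below spectral radius one, the method works at every size, including on an infinite network. At every spectral radius above one, there is a rapidly mixing model of arbitrarily small Euclidean norm for which all random map representations fail. They are exponentially slow at finite size and have no non-anticipative solution at infinite size.

The closest negative results restrict the representation. Doukhan and Truquet (2026) give uniformly ergodic autoregressions which are not causal functions of their natural innovations. Bérard (2022) gives an ergodic probabilistic cellular automaton for which no basic i.i.d. coupling succeeds. Our result allows any noise space and any measurable update map, local or not.

Obstructions to all step-by-step couplings are known in other settings. Kumar and Ramesh (2001) treat a finite Markov chain on matchings, and Dubins et al. (1996) treat a nonstationary sequence, following Vershik's theory of filtrations. Here the obstruction occurs in a time-homogeneous, one-dimensional, nearest-neighbour system, immediately above the contraction threshold.

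Several ideas in the proofs are borrowed:

- Dubins et al. (1996) use small biases on many coordinates to keep two copies apart.
- The sensitivity of discrete networks with weights of order $n^{-1/2}$ goes back at least to van Vreeswijk and Sompolinsky (1996).
- We also use an uncertainty inequality in the spirit of Donoho and Stark (1989), path coupling (Bubley and Dyer, 1997), and a version of the contour argument of Toom (1968).

Section 2 contains two general lemmas. Section 3 states and proves the results for count autoregressions. Estimates for a scalar Poisson chain are deferred to an appendix.

## 2 General results

### 2.1 Random maps and co-adapted pairs

Let $P$ be a Markov kernel on a Polish space, with invariant law $\pi$. A *representation* of $P$ consists of an i.i.d. sequence $(U_t)$, with values in any measurable space, and a measurable map $F$ such that $F(x,U_0)$ has law $P(x,\cdot)$ for all $x$. A solution of

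$$X_t=F(X_{t-1},U_t),\qquad t\in\mathbb Z,$$

is *non-anticipative* if each $X_t$ is measurable with respect to $\sigma(U_s:s\le t)$. The *stationary run* is the same recursion for $t\ge1$, started from $X_0\sim\pi$ independent of the noise.

A *co-adapted pair* consists of two stationary chains $(X_t)_{t\in\mathbb Z}$ and $(X'_t)_{t\in\mathbb Z}$ with marginal law $\pi$, adapted to a filtration $(\mathcal F_t)$, such that:

- given $\mathcal F_{t-1}$, the laws of $X_t$ and $X'_t$ are $P(X_{t-1},\cdot)$ and $P(X'_{t-1},\cdot)$;
- $(X_t)_{t\le0}$ and $(X'_t)_{t\le0}$ are independent.

For a measurable function $\phi$ with countably many values, let $c_t(\phi)$ be the supremum of $\mathbb P(\phi(X_t)=\phi(X'_t))$ over all such pairs.

**Lemma 1.** *Consider any representation of $P$.*

1. *In the stationary run, $\mathbb P(\phi(X_t)=W)\le c_t(\phi)^{1/2}$ for every measurable function $W$ of $U_1,\ldots,U_t$.*
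2. *If $\sup_{t\ge1}c_t(\phi)<1$, there is no non-anticipative solution with marginal law $\pi$.*

**Proof of Lemma 1.**

1. Take two independent stationary chains up to time $0$ and continue both with the same fresh noise. This is a co-adapted pair. Given $\mathcal G=\sigma(U_1,\ldots,U_t)$, the variables $X_t$ and $X'_t$ are i.i.d. Hence
$$\mathbb P(\phi(X_t)=W)^2\le\mathbb E\big[\mathbb P(\phi(X_t)=W\mid\mathcal G)^2\big]\le\mathbb P(\phi(X_t)=\phi(X'_t)).$$

2. For such a solution, martingale convergence gives functions $W_t$ of $U_{-t+1},\ldots,U_0$ with $\mathbb P(\phi(X_0)=W_t)\to1$. Since $X_{-t}$ has law $\pi$ and is independent of these noise variables, this contradicts the first point. $\square$

### 2.2 A percolation estimate

Fix integers $\ell\ge2$ and $m\ge5$. We consider three groups $\Gamma$, each with two distinguished elements.

| Case | $\Gamma$ | $e_1$ | $e_2$ |
|---|---|---|---|
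| line | $\mathbb Z\times\mathbb Z$ | $(\ell,0)$ | $(0,1)$ |
| ring | $\mathbb Z\times\mathbb Z/m\mathbb Z$ | $(\ell,0)$ | $(0,1)$ |
| lagged | $\mathbb Z$ | $\ell m$ | $1$ |

Elements of $\Gamma$ are called *cells*. The *date* of a cell is its first coordinate. The *parents* of $\alpha$ are $\alpha-e_1$ and $\alpha-e_1+e_2$. Suppose that two random sets of cells, called *inactive* and *closed*, satisfy the following assumptions.

**P1** An inactive cell which is not closed has a positive date and two inactive parents.

**P2** For some $\omega\in(0,1/20]$ and every finite $S\subset\Gamma$, the probability that all cells of $S$ are closed is at most $(\omega/3)^{3|S|}$.

**Lemma 2.** *Assume P1–P2.*

1. *On the line, each cell is inactive with probability at most $2\omega$.*
2. *In the other two cases, let $\alpha$ have date $t\ge1$. The probability that the cells $\alpha-ie_2$, $0\le i<m$, are all inactive is at most $(t+\ell+1)e^{-2m}$.*

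**Proof of Lemma 2.** Consider walks with steps $e_2$, $-e_1$ and $e_1-e_2$, of respective weights $2$, $-1$ and $-1$. Call a walk *admissible* if every step $e_2$ starts at a closed cell.

For every inactive $\alpha$, there is an admissible walk of weight $2$ from $\alpha$ to $\alpha+e_2$. If $\alpha$ is closed, a single step suffices. Otherwise, use P1 and induction on the date: take the step $-e_1$, follow the walks of the two parents, and finish with the step $e_1-e_2$.

Erasing loops splits a walk into a self-avoiding path and simple cycles, which we call its pieces. A piece of length $j$ and positive weight has at least $j/3$ steps $e_2$, and they start at distinct cells. By P2, the probability that some admissible piece of this kind starts at a given cell is at most $3^j(\omega/3)^j=\omega^j$.

If a cycle has $i_1,i_2,i_3$ steps of the three kinds, then

$$(i_1-i_3)e_2=(i_2-i_3)e_1,$$

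and its weight is $2(i_1-i_3)-(i_2-i_3)$. On the line, this weight is zero. In the other two cases, a positive weight forces $i_1-i_3$ to be a positive multiple of $m$, so the cycle has length at least $m$.

1. The self-avoiding path obtained from an inactive cell has weight $2$. The probability is thus at most $\sum_{j\ge1}\omega^j\le2\omega$.

2. Concatenating the $m$ walks gives a walk of weight $2m$. Either one of its cycles has positive weight, or its self-avoiding path has weight at least $2m$. In both cases there is an admissible piece of positive weight and length at least $m$. The dates visited lie in $(-\ell,t]$ for the ring and in $(-\ell m,t+1]$ in the lagged case. So there are at most $(t+\ell+1)m$ starting cells. Finally, $m\sum_{j\ge m}\omega^j\le e^{-2m}$. $\square$

## 3 Log-linear count autoregressions

### 3.1 Notations and models

We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the usual vector norms, and also $|\cdot|_2$ for the Euclidean operator norm. The coordinatewise order is $\preceq$, the vector of ones is $\mathbf 1$, and scalar functions act coordinatewise.

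Let $d\in\mathbb R^k$ and let $B_0,B_1$ be real $k\times k$ matrices. Given the past, all counts at time $t$ are independent Poisson variables with log-intensities $\mu_t$. The network model has counts $Y_t^v\in\mathbb N^k$ at each site $v\in V$, with

$$\mu_t^v=d+B_0\log(1+Y_{t-1}^v)+B_1\log(1+Y_{t-1}^{v+1}).\tag{1}$$

We take $V=\mathbb Z$ (the *line*) or $V=\mathbb Z/m\mathbb Z$ (the *ring*). The order is $q=1$ and the state is $X_t=(Y^v_t)_{v\in V}$.

The *lagged* model has dimension $k$ and order $q=m$:

$$\mu_t=d+B_0\log(1+Y_{t-q})+B_1\log(1+Y_{t-q+1}).\tag{2}$$

Its state is $X_t=(Y_t,\ldots,Y_{t-q+1})$. Throughout, $m\ge5$ and $P$ is the kernel of $(X_t)$.

The ring and the lagged model are special cases of the model of Debaly and Truquet. In both, the spectral radius in their condition equals

$$\rho_*=\rho(M),\qquad M=|B_0|_{vec}+|B_1|_{vec}.$$

For the ring, this holds because the powers of its matrix of absolute coefficients have the same row sums as the powers of $M$. The signed coefficient matrix of the ring has Euclidean norm at most $|B_0|_2+|B_1|_2$.

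The *Poisson representation* generates each count as $N(e^\mu)$, with its own unit-rate Poisson process $N$. We use the following inequality (see Fokianos and Tjøstheim, 2011):

$$\mathbb E\big|\log(1+N(e^{\mu}))-\log(1+N(e^{\mu'}))\big|\le|\mu-\mu'|.\tag{3}$$

It holds because $N$ is nondecreasing and the derivative of $\lambda\mapsto\mathbb E\log(1+N(\lambda))$ is at most $\mathbb E(1+N(\lambda))^{-1}\le1/\lambda$.

### 3.2 Below the threshold

For comparison, we first record what the argument of Debaly and Truquet gives uniformly in the size.

**Proposition 1.** *If $\rho_*<1$, the Poisson representation of each of the three models has a stationary non-anticipative solution. Each count at time $0$ differs from its value in the recursion started from zero at time $-t$ with probability at most $Ce^{-t/(Cq)}$. The constant $C$ depends only on $d,B_0,B_1$.*

**Proof of Proposition 1.** Choose $\kappa\in(0,1)$ and a positive vector $w$ with $Mw\preceq\kappa w$.

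If $Y$ is Poisson with mean $e^\mu$, then $\log(1+Y)\le|\mu|+\zeta$, where $\zeta=\log^+\big((1+Y)/\max(1,e^\mu)\big)$ satisfies $\mathbb Ee^\zeta\le3$. Apply the triangle inequality for the Orlicz norm associated with $e^x-1$. By induction, in any recursion started from zero, the vector of these norms for $\log(1+Y)$ is bounded by a fixed multiple of $w$. Thus all counts satisfy $\mathbb E(1+Y)^\nu\le2$ for a fixed $\nu>0$.

Now compare the recursions started at $-t$ and at an earlier time. Let $u_s$ be the vector of mean absolute differences of $\log(1+Y)$ at time $s$, which does not depend on the site. By (3), we have $u_s\preceq Mu_{s-1}$ in model (1), and

$$u_s\preceq|B_0|_{vec}u_{s-q}+|B_1|_{vec}u_{s-q+1}$$

in model (2). Hence $u_0\preceq C\kappa^{t/q}w$. For two counts and $y>0$,

$$\mathbb P(Y\ne Y')\le\mathbb P(Y>y)+(y+2)\,\mathbb E|\log(1+Y)-\log(1+Y')|.$$

Taking $y=\kappa^{-t/(2q)}$ shows that the backward iterations of each count are Cauchy in probability for the discrete metric, at the stated rate. Their limit is the required solution. $\square$

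### 3.3 Above the threshold

**Theorem 1.** *Let $r>1$ and $\varepsilon\in(0,1)$. There exist $k,d,B_0,B_1$ and a constant $C$, with*

$$\rho_*=r,\qquad|B_0|_2+|B_1|_2\le\varepsilon,$$

*such that model (1) on the line has the following properties.*

1. *There is a unique invariant law $\pi$, and under $\pi$ each count has moments of all orders. For every state $x$ and every event $A$ depending on $J$ sites,*
$$|P^t(x,A)-\pi(A)|\le CJe^{-t/C}.$$
2. *In the stationary run of any representation, $\mathbb P(Y_t^0=W)\le\varepsilon$ for all $t\ge1$ and every measurable function $W$ of $U_1,\ldots,U_t$.*
3. *No representation has a non-anticipative solution.*

**Theorem 2.** *The coefficients and the constant $C$ in Theorem 1 can be chosen so that the following also holds. Let $m\ge5$ and consider the ring ($q=1$) or the lagged model ($q=m$).*

1. *There is a unique invariant law $\pi$, and $\sup_x\|P^t(x,\cdot)-\pi\|_{TV}\le Cme^{-t/(Cq)}$.*
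2. *In the stationary run of any representation, $\mathbb P(X_t=W)\le C\sqrt t\,e^{-m}$ for all $t\ge1$ and every measurable function $W$ of $U_1,\ldots,U_t$.*
3. *In the Poisson representation, the trajectories from all initial states coalesce by time $e^{Cm}$ with probability at least $1/2$.*

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a probabilistic cellular automaton on $\mathbb Z$, with a finite alphabet, neighbourhood $\{0,1\}$ and positive transition probabilities, which satisfies the three conclusions of Theorem 1.*

**Notes**

1. In Theorem 2, $W$ can be the iterate of the random maps from any fixed state. This iterate needs at least $e^{2m}/(4C^2)$ steps to agree with the stationary run with probability $1/2$. Point 3 shows that exponential growth in $m$ is the right order. When $\rho_*<1$, Proposition 1 gives $O(q\log m)$ steps from the zero state.

2. A representation may use fresh randomness of any kind and may inspect the whole current configuration. Theorem 1 therefore excludes every contraction argument that would yield convergent backward iterations of one-step maps on the line, whatever the metric.

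3. We prove that $\mathbb P(Y^0_t=Y'^0_t)\le\varepsilon^2$ for all $t\geq 1$ and all co-adapted pairs on the line. The natural filtration is thus not I-cosy, and so it is not standard in Vershik's sense (see Émery and Schachermayer, 2001). In contrast, the cellular automata studied by Lanthier and de la Rue (2021) have standard filtrations.

4. Bérard (2021) constructs a coupling from the past for every exponentially ergodic one-dimensional automaton with positive rates. By Theorem 3, such a coupling cannot in general consist of i.i.d. one-step maps.

5. The examples have a large block dimension $k=k(r,\varepsilon)$. We do not claim that every model with $\rho_*>1$ behaves in this way, and we do not treat $\rho_*=1$.

### 3.4 Construction of the examples

Fix an integer $s$ such that

$$2^s\ge r^{20},\qquad a:=r2^{-s}\le\min(\varepsilon/2,1/100).$$

For a large integer $\ell$, set

$$n=4^{s\ell},\qquad R=r^\ell=a^\ell\sqrt n,\qquad L=2\lfloor R^{1/8}\rfloor,\qquad\eta=\frac1{10L},\qquad\sigma=\sqrt{\frac{\log n}L}.$$

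All estimates below hold once $\ell$ is large enough in terms of $r,\varepsilon,s$. We will often use that $R\le n^{1/40}$, that $\log n=O(\ell)$, and that $L$ grows exponentially in $\ell$.

We record a count $Y$ through its *level* $\log((1+Y)/L)$. Let $\Lambda$ be the set of levels and let $T$ be the projection of $\mathbb R$ onto $I=[-\log2,\log2]$. Since $L$ is even, $T(\Lambda)=\Lambda\cap I$. Distinct points of $\Lambda\cap I$ are at least $1/(2L)$ apart.

For $x\in\mathbb R$, let $K(x,\cdot)$ be the law of the level of a Poisson variable with mean $Le^{-ax}$. Put

$$\psi(x)=\int T(y)K(x,dy),\qquad b=\int T(y)K^\ell(0,dy).$$

Let $H$ be the normalized Sylvester–Hadamard matrix of order $n$. It is orthogonal, with entries $\pm n^{-1/2}$. Take $k=n\ell$ and split $\mathbb R^k$ into $\ell$ *layers* of dimension $n$. The nonzero blocks of the coefficient matrices are

$$B_0(j,j-1)=-aI_n\ \ (2\le j\le\ell),\qquad B_0(1,\ell)=-a(1-\eta)H,\qquad B_1(1,\ell)=-a\eta H.$$

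The layers of the intercept are

$$d_1=(\log L)\mathbf 1+a(\log L+b)H\mathbf 1,\qquad d_j=(1+a)(\log L)\mathbf 1\quad(j\ge2).$$

Then $|B_0|_2+|B_1|_2=a(1+\eta)\le\varepsilon$. The matrix $M^\ell$ is block diagonal with blocks $a^\ell|H|_{vec}$, whose spectral radius is $a^\ell\sqrt n=r^\ell$. Thus $\rho_*=r$.

A *unit* is one layer at one time and, in model (1), at one site. We group units into the cells of Section 2.2.

- In model (1), cell $(t,v)$ consists of layer $j$ of $Y^v_{t-\ell+j}$, for $1\le j\le\ell$.
- In model (2), cell $t$ consists of layer $j$ of $Y_{t-(\ell-j)q}$, for $1\le j\le\ell$.

Write $z_1(\alpha),\ldots,z_\ell(\alpha)\in\Lambda^n$ for the levels in cell $\alpha$. Its *output* is $z_\ell(\alpha)$ and its *input* is

$$z_0(\alpha)=H\big((1-\eta)z_\ell(\alpha-e_1)+\eta z_\ell(\alpha-e_1+e_2)-b\mathbf 1\big).\tag{4}$$

The dynamics now has a simple description. **Each cell runs $n$ independent scalar chains with kernel $K$ for $\ell$ steps, starting from its input.**

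For Theorem 3, we replace each count, as soon as it is drawn, by its projection onto $\{L/2-1,\ldots,2L-1\}$. This replaces $K(x,\cdot)$ by its image under $T$, and we define $b$ with that kernel. On the line, the result is an automaton with a finite alphabet, neighbourhood $\{0,1\}$ and positive transition probabilities. Lemmas 3–6 below apply to both kernels.

The idea of the example is as follows. The matrix $H$ spreads a discrepancy between two copies, multiplying its $\ell_1$ size by up to $\sqrt n$. The layers then reduce it by $a^\ell$, which leaves a gain $R>1$. A coupling that proceeds one step at a time cannot remove this gain. The law of the output, however, is governed by the Euclidean size of the discrepancy, which $H$ preserves.

### 3.5 Loss of memory in distribution

Call a bounded function of the state *local* if it depends on finitely many units. Let $\operatorname{osc}_u(f)$ be its largest variation when only unit $u$ is changed.

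**Lemma 3.** *With $t_0=3\ell q$, every local $f$ satisfies*

$$\sum_u\operatorname{osc}_u(P^{t_0}f)\le\frac12\sum_u\operatorname{osc}_u(f).$$

**Proof of Lemma 3.** Start two copies at time $0$ from states which differ in a single unit, belonging to a cell $\alpha$. The date of $\alpha$ lies in $(-q,(\ell-1)q]$. Its descendants of generation $g$ are the cells $\alpha+ge_1-ie_2$, $0\le i\le g$.

We generate cells after their parents, completing those already begun at time $0$. We use common Poisson processes, except in the three cells of generation 2. For these, given their inputs, we couple the triples of outputs maximally and then draw the other layers from their conditional laws. Each copy has the correct law.

Let $D$ be the total $\ell_1$ distance between the outputs of generation 1. A cell of this generation whose first unit lies in the initial state is identical in the two copies. For the others, Lemma 5 (1.) applies, so

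$$\mathbb ED\le4na^{\ell-2}\log L.$$

By Lemma 5 (2.), outside an event of probability at most $4n^{-2}$, every coordinate difference contributing to $D$ is at most $1$. The sum of their squares is then at most $D$. By (4), orthogonality and convexity, the total squared Euclidean distance between the inputs of generation 2 is also at most $D$.

The Hellinger distance, defined by $h^2(Q,Q')=\sum_y(\sqrt{Q(y)}-\sqrt{Q'(y)})^2$, dominates total variation, and its square is subadditive over products. By Lemma 5 (3.) and Jensen's inequality, the outputs of generation 2 differ with probability at most

$$4n^{-2}+\big(n^{1/10}a^{2\ell}\,\mathbb ED+72n^{-2}\big)^{1/2}\le\frac1{20}.$$

Indeed, $n^{1/10}a^{2\ell}\,\mathbb ED\le4a^{-2}R^3n^{-2/5}\log L$, which tends to $0$. When these outputs agree, all later generations agree.

The state at time $t_0$ consists of the units with times in $(t_0-q,t_0]$. Generations 0, 1 and 2 end by time $t_0-q$, and generations $g\ge5$ begin after $t_0$. So only units of generations 3 and 4 can differ, and they all agree with probability at least $19/20$.

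Conversely, a cell has at most nine ancestors three or four generations back, and each has at most one unit in the initial state. Summing over the changed unit gives the inequality with factor $9/20$. $\square$

### 3.6 Propagation of discrepancies

Define the convex set

$$\mathcal C=\{f+g\in\mathbb R^n:\ |f|_\infty\le1/3,\ |g|_2\le R^2\}.$$

An output $z$ is *regular* if $z\in I^n$ and $H(z-b\mathbf 1)\in\mathcal C$.

Consider two copies of the model. A cell is *active* if its two outputs differ in at least $L^5$ coordinates, and *inactive* otherwise. Within a cell, put

$$\delta_j=T(z_j)-T(z'_j)\ \ (0\le j\le\ell),\qquad w_1=\delta_0,\qquad w_j=\operatorname{sign}(\delta_{j-1})\ \ (2\le j\le\ell),$$

with $\operatorname{sign}(0)=0$. The cell is *typical* in the first copy if

$$\big|\langle w_j,T(z_j)-\psi(z_{j-1})\rangle\big|\le\ell|w_j|_2,\qquad1\le j\le\ell.\tag{5}$$

The definition for the second copy uses $z'$ and the same vectors $w_j$. The next lemma is deterministic.

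**Lemma 4.** *Suppose that, in both copies, a cell is typical and its parents have regular outputs. If at least one parent is active, then the cell is active.*

**Proof of Lemma 4.**

*Step 1: the parents cannot cancel each other.* By (4), $z_0-z'_0=Hu$, where $u=(1-\eta)u^{(1)}+\eta u^{(2)}$ and $u^{(1)},u^{(2)}$ are the output differences of the parents. Put $\gamma=1/(20L^2)$. If $u_i^{(1)}\ne0$, then

$$|u_i|\ge\frac{1-\eta}{2L}-2\eta\log2\ge\gamma.$$

If $u^{(1)}_i=0$ and $u^{(2)}_i\neq0$, then $|u_i|\ge\eta/(2L)=\gamma$. Consequently,

$$|u|_2^2\ge\gamma^2L^5=\frac L{400},\qquad|Hu|_\infty\le\frac{|u|_1}{\sqrt n}\le\frac{|u|_2^2}{\gamma\sqrt n}.\tag{6}$$

*Step 2: the projection $T$ loses little.* By convexity, both inputs belong to $\mathcal C$. Let $S$ be the set of coordinates where at least one of them lies outside $I$. Since $\log2>2/3$, we have $|S|\le18R^4$. The restriction of either input to $S$ then has Euclidean norm at most $\sqrt{|S|}/3+R^2\le3R^2$. Using (6) and bounding a minimum by a geometric mean,

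$$\sum_{i\in S}(Hu)_i^2\le\min\Big(36R^4,\frac{18R^4|u|_2^4}{\gamma^2n}\Big)\le\frac{26R^4}{\gamma\sqrt n}|u|_2^2\le\frac12|u|_2^2.$$

Outside $S$, $\delta_0$ equals $Hu$. Hence $|\delta_0|_2^2\ge|u|_2^2/2$. Since $T$ is 1-Lipschitz, (6) gives

$$|\delta_0|_2^2\ge\frac L{800},\qquad|\delta_0|_\infty\le\frac{2|\delta_0|_2^2}{\gamma\sqrt n}.\tag{7}$$

*Step 3: the discrepancy crosses the layers.* Lemma 5 (4.) and the inequalities (5) for the two copies yield

$$-\langle w_j,\delta_j\rangle\ge(1-\ell^{-2})a\langle w_j,\delta_{j-1}\rangle-2\ell|w_j|_2.\tag{8}$$

For $j=1$, the first bound in (7) makes the right side at least $a|\delta_0|_2^2/2$. The left side is at most $|\delta_0|_\infty|\delta_1|_1$. The second bound in (7) therefore gives

$$|\delta_1|_1\ge a\gamma\sqrt n/4.$$

For $j\ge2$, the nonzero entries of $\delta_{j-1}$ have modulus at least $1/(2L)$, so $|w_j|_2^2\le2L|\delta_{j-1}|_1$. Whenever $|\delta_{j-1}|_1\ge L^2$, inequality (8) thus gives

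$$|\delta_j|_1\ge(1-2\ell^{-2})a|\delta_{j-1}|_1.$$

Since $R\ge(L/2)^8$, induction shows that, for $1\le j\le\ell$,

$$|\delta_j|_1\ge(1-2\ell^{-2})^{j-1}\frac{a^j\gamma\sqrt n}4\ge\frac{\gamma R}8\ge2L^5.$$

The entries of $\delta_\ell$ have modulus less than $2$, so at least $L^5$ of them are nonzero. $\square$

### 3.7 Proof of Theorems 1, 2 and 3

**Stationarity, mixing and moments.** The kernel $P$ preserves local functions and does not increase $\sup f-\inf f$. This range is at most $\sum_u\operatorname{osc}_u(f)$. By Lemma 3, if $A$ depends on $J'$ units, then

$$\sup_{x,x'}|P^t(x,A)-P^t(x',A)|\le J'2^{-\lfloor t/(3\ell q)\rfloor}.$$

By the Markov property, the finite-dimensional marginals of $P^t(x,\cdot)$ are Cauchy in total variation, uniformly in $x$. Their limits are consistent and do not depend on $x$, so they define a law $\pi$. This law is invariant because $P$ preserves local functions, and the same bound shows that it is unique. A site contains $\ell$ units, and the state of either finite model contains $\ell m$ units. This gives the mixing bounds.

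Levels are at least $-\log L$, so intensities in layers $j\ge2$ never exceed $L^{1+a}$. An intensity in layer 1 is at most a constant times a finite product of factors $1+Y$ from layer $\ell$. Hölder's inequality gives moments of all orders.

**Failure of all representations.** Take any co-adapted pair. Say that a cell has a *fault* in each of five situations:

- it is not typical in the first copy, or it is not typical in the second;
- its output is not regular in the first copy, or it is not regular in the second;
- it is inactive and its date is at most $0$.

Put $\beta=2n^{-2}$. We claim that, for each type of fault and every finite set $S$ of cells,

$$\mathbb P(\text{all cells of }S\text{ have this fault})\le\beta^{|S|}.\tag{9}$$

For the first two types, suppose layer $j$ of a cell is drawn at time $t$. Then $w_j$ and $z_{j-1}$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the coordinates of $T(z_j)$ are independent, lie in $I$, and have mean vector $\psi(z_{j-1})$. By Hoeffding's inequality, (5) fails with conditional probability at most $2e^{-\ell^2}$.

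Within one copy, distinct units drawn at the same time are conditionally independent, however the two copies are coupled. Choose a failing layer in each cell and condition successively in time. This gives the bound $(2\ell e^{-\ell^2})^{|S|}\le\beta^{|S|}$.

The other three types concern either one copy or two independent copies. Their probabilities can therefore be computed by generating cells in order of date, each with its own Poisson processes, from a stationary state preceding all units of $S$. Whatever its input, a cell has an irregular output with probability at most $\beta$, by Lemma 6. For two independent copies, given the inputs, the $n$ pairs of output coordinates are independent. Each pair agrees with probability at most $1/2$, by Lemma 5 (2.). Since $L^5\le n/4$, the cell is inactive with conditional probability at most $e^{-n/8}\le\beta$. This proves (9).

Now call a cell *closed* if it or one of its parents has a fault. Lemma 4 gives P1. There are fifteen possible reasons for being closed, from three positions and five types. If all cells of a nonempty set $S$ are closed, at least $|S|/15$ of them share a reason. Each parent map is injective, so (9) gives

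$$\mathbb P(\text{all cells of }S\text{ are closed})\le15\cdot2^{|S|}\beta^{|S|/15}\le(30\beta^{1/15})^{|S|}.$$

Thus P2 holds with $\omega=\min(1/20,\varepsilon^2/2)$ when $\ell$ is large.

On the line, $Y_t^0=Y'^0_t$ makes cell $(t,0)$ inactive. By Lemma 2, this has probability at most $\varepsilon^2$. Lemma 1 (1.) gives point 2 of Theorems 1 and 3. A non-anticipative solution would be a Markov chain with kernel $P$ indexed by $\mathbb Z$. By the uniform mixing bound, its marginal law would be $\pi$. Lemma 1 (2.) therefore gives point 3 of these theorems.

In either finite model, $X_t=X'_t$ makes $m$ consecutive cells inactive, as in Lemma 2 (2.). Hence

$$\mathbb P(X_t=X'_t)\le(t+\ell+1)e^{-2m},$$

and Lemma 1 (1.) gives point 2 of Theorem 2.

**The matching upper bound.** In either finite model, consider $2q$ consecutive times. With probability at least $e^{-2kmL^2}$, none of the Poisson processes used in layers $j\ge2$ at these times has a point in $[0,L^2]$. All counts in these layers are then zero, whatever the initial state. During the last $q$ times, the intensities of layer 1 are therefore fixed, so all trajectories reach the same state. Disjoint time windows give independent trials, which proves point 3 of Theorem 2. $\square$

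## 4 Appendix

Let $\xi_j(x)$ be the scalar chain with kernel $K$, censored or not, started at $x\in\mathbb R$. We use the same Poisson processes for all starting points.

**Lemma 5.** *For large $\ell$ and all $x,x'\in\mathbb R$, the following statements hold.*

1. *$\mathbb E|\xi_j(x)-\xi_j(x')|\le a^j|x-x'|$. For $j\ge2$, this mean is also at most $2a^{j-2}\log L$.*
2. *$\mathbb P(|\xi_j(x)|>5\sigma)\le n^{-3}$ for $j\in\{\ell-1,\ell\}$. Every atom of $K^\ell(x,\cdot)$ has mass at most $1/2$.*
3. *$h^2\big(K^\ell(x,\cdot),K^\ell(x',\cdot)\big)\le n^{1/10}a^{2\ell}|x-x'|^2+24n^{-3}$.*
4. *If $x\le x'$, then $\psi(x)-\psi(x')\ge(1-\ell^{-2})a\big(T(x')-T(x)\big)$.*

**Proof of Lemma 5.**

1. The first bound follows from (3). Censoring preserves it because $T$ is 1-Lipschitz. At step 2, both intensities are at most $L^{1+a}$. Therefore
$$\mathbb E|\xi_2(x)-\xi_2(x')|\le\mathbb E\log\big(1+N(L^{1+a})\big)\le2\log L.$$
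Now apply the first bound to the remaining steps.

2. A Poisson variable $Y$ with mean $\lambda$ satisfies $\mathbb P(|Y-\lambda|>y\lambda)\le2e^{-\lambda y^2/3}$ for $0<y\le1$. For $\lambda\ge\sqrt L$, take $y=\sqrt{12(\log n)/\lambda}$, which tends to zero uniformly. With probability at least $1-2n^{-4}$,
$$\Big|\log\frac{1+Y}\lambda\Big|\le4\sqrt{\frac{\log n}\lambda}.$$
Comparison with $N(L^{1+a})$ shows that $|\xi_2|\le\log L$ with probability at least $1-2n^{-4}$. If $|\xi_j|\le\log L$, the next intensity is at least $\sqrt L$. With conditional probability at least $1-2n^{-4}$, we then have
$$|\xi_{j+1}|\le a|\xi_j|+4\sigma e^{a|\xi_j|/2}\le2a|\xi_j|+4\sigma\le\log L.$$
Here we used $e^y\le1+ye^y$ and $2\sigma L^{a/2}\le1$. Censoring can only decrease $|\xi_{j+1}|$. So, outside an event of probability at most $2\ell n^{-4}\le n^{-3}$,
$$|\xi_j|\le(2a)^{j-2}\log L+\frac{4\sigma}{1-2a},\qquad 2\le j\le\ell.$$
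For $j\ge\ell-1$, this is at most $5\sigma$, because $(2a)^\ell\le a^{\ell/2}\le R^{-9}$.

    For $|y|\le5\sigma$, the intensity $Le^{-ay}$ is $(1+o(1))L$. The largest atom of $K(y,\cdot)$ then tends to zero uniformly, with or without censoring. Conditioning on $\xi_{\ell-1}$ gives the last assertion.

3. Let $(\zeta,\zeta')$ equal $(\xi_{\ell-1}(x),\xi_{\ell-1}(x'))$ if both coordinates have modulus at most $5\sigma$, and $(0,0)$ otherwise. Put $Q=\mathbb EK(\zeta,\cdot)$ and $Q'=\mathbb EK(\zeta',\cdot)$. By point 2, their squared Hellinger distances from $K^\ell(x,\cdot)$ and $K^\ell(x',\cdot)$, respectively, are at most $4n^{-3}$. By point 1 and the spacing of $\Lambda\cap I$,
$$\tau:=\mathbb P(\zeta\ne\zeta')\le2La^{\ell-1}|x-x'|.$$

    We claim that $h^2(Q,Q')\le n^{1/50}\tau^2$. This is clear if $\tau=0$ or $\tau\ge1/2$. Otherwise write
$$Q=(1-\tau)Q_0+\tau Q_1,\qquad Q'=(1-\tau)Q_0+\tau Q_2,$$
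where each $Q_i$ is a mixture of laws $K(y,\cdot)$ with $|y|\le5\sigma$. For two such laws, with intensities $\lambda$ and $\lambda'$,
$$\sum_z\frac{K(y,z)^2}{K(y',z)}\le\exp\frac{(\lambda-\lambda')^2}{\lambda'}\le\exp\big((100+o(1))a^2\log n\big)\le n^{1/50}.$$
The first inequality is an equality without censoring, and censoring can only decrease the sum. By joint convexity of $(u,v)\mapsto u^2/v$, the bound extends to mixtures. Since $(\sqrt Q+\sqrt{Q'})^2\ge2Q_0$,
$$h^2(Q,Q')\le\frac{\tau^2}2\sum_z\frac{Q_1(z)^2+Q_2(z)^2}{Q_0(z)}\le n^{1/50}\tau^2.$$

    The triangle inequality bounds the required squared distance by $3n^{1/50}\tau^2+24n^{-3}$. Finally, $12a^{-2}L^2n^{1/50}\le n^{1/10}$.

4. The function $\psi$ is nonincreasing and is the same for both kernels. For $x\in I$, put $\lambda=Le^{-ax}\in[0.99L,1.01L]$. Let $Y$ be Poisson with mean $\lambda$ and let $A=\{L/2\le1+Y\le2L-1\}$. Differentiating the Poisson expectation gives
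$$-\psi'(x)\ge a\lambda\,\mathbb E\Big[\mathbf 1_A\log\frac{2+Y}{1+Y}\Big]\ge a\lambda\,\mathbb E\frac{\mathbf 1_A}{2+Y}\ge a\Big(\frac\lambda{\lambda+2}-\lambda\mathbb P(A^c)\Big).$$
As $\mathbb P(A^c)$ is exponentially small in $L$, the right side is $a(1-O(1/L))\ge a(1-\ell^{-2})$. Integrate over $[x,x']\cap I$. $\square$

**Lemma 6.** *For every input, the output of a cell is regular with probability at least $1-2n^{-2}$.*

**Proof of Lemma 6.** Let $z$ be the output. Its coordinates are independent. By Lemma 5 (2.), $z=T(z)$ with probability at least $1-n^{-2}$. Write $H(T(z)-b\mathbf 1)=f+g$, where

$$f=H\big(T(z)-\mathbb ET(z)\big),\qquad g=H\big(\mathbb ET(z)-b\mathbf 1\big).$$

Lemma 5 (1.) and the definition of $b$ give

$$|g|_2\le2\sqrt n\,a^{\ell-2}\log L=2a^{-2}R\log L\le R^2.$$

Each $f_i$ is a sum of independent centered variables bounded by $2/\sqrt n$. By Lemma 5 (2.), its variance is at most $25\sigma^2+n^{-3}\le26\sigma^2$. Bernstein's inequality yields

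$$\mathbb P(|f_i|>1/3)\le2\exp\Big(-\frac{1/18}{26\sigma^2+2/(9\sqrt n)}\Big)\le n^{-3},$$

because the denominator is exponentially small in $\ell$, while $\log n=O(\ell)$. A union bound over $i$ completes the proof. $\square$
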